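# Limits of Version Space Volume Bounds in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbrich, Graepel and Campbell bound the generalisation error of Bayesian kernel classifiers by the logarithm of the inverse volume of version space, which they regard as an *effective* VC dimension. We study the distribution-free guarantees this quantity can give for noise-free labels and the uniform prior of a fixed kernel. We prove an analogue of Sauer's lemma: its worst-case value on $\ell$ examples is either $O(\ln\ell)$ or at least $0.458\,\ell$ for every $\ell$. The gap persists under independent sampling. In the second case there are, for infinitely many $\ell$, distributions on which the error bound exceeds an absolute constant with probability at least one half. We then show that a class on $N$ points whose effective VC dimension on $d$ examples never exceeds $0.45\,d$ has an exact linear representation in $O(d\ln(eN))$ dimensions. This gives lower bounds that hold for every kernel. For example, on parities of $n$ bits no kernel lets the volume bound certify a small constant error, for all distributions, from a subexponential sample size onwards.

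## 1 Introduction

The Bayesian analysis of kernel classifiers rests on *version space*, the set of weight vectors that fit the training data. Building on a theorem of McAllester [19], Herbrich, Graepel and Campbell [10] showed that the Bayesian classifier generalises well whenever this set has a large volume. They evaluated their bound for linear classifiers in $\mathbb R^n$ with margin $\gamma$, where the effective VC dimension is $O(n\ln(2/\gamma))$, and remarked that a better prior may improve it.

In a reproducing kernel Hilbert space (RKHS) one chooses the prior by choosing the kernel. It is natural to hope that a well-chosen kernel makes the volume large for classes that have neither a large margin nor a small dimension, perhaps at the price of a slower rate such as $\ell^{-1/2}$. We show that this does not happen in the distribution-free setting. If the volume bound tends to zero uniformly over distributions, then it is $O(\ln\ell/\ell)$ on *every* training set. On a finite domain the class then has a low-dimensional linear representation.

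Several earlier results are close to ours. Gaussian posteriors give dimension-free PAC-Bayesian bounds [12, 21], and tight margin bounds are now known [13]. Random projection turns a large margin into a small dimension [2], which was used in [4] to limit all margin-based explanations of kernel methods. We obtain the same conclusion from the volume, which allows the margin to be exponentially smaller. Livni and Moran [16] showed that PAC-Bayesian bounds fail for *all* priors on thresholds over a sufficiently large domain. Our lower bounds also apply to small classes, on which a general prior succeeds at once. Kamath, Montasser and Srebro [11] showed that kernel learning implies an *approximate* embedding, and identified a complexity-theoretic barrier to strong lower bounds on such embeddings under the 0–1 loss. The volume bound turns out to imply an *exact* embedding, so this barrier does not arise.

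Section 2 fixes the setting. In Section 3 we prove the gap for worst-case training sets, and in Section 4 we transfer it to random ones. Section 5 gives the consequences for the choice of kernel. Two technical lemmas are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_\Sigma=(z^T\Sigma z)^{1/2}$. The standard Gaussian measure is $\mathcal N$. An unsubscripted $C$ is an absolute constant that may change from line to line.

## 2 The Volume of Version Space

Let $k$ be a kernel on $\mathcal X$ with feature map $\phi$, normalised so that $\|\phi(x)\|=1$. Let $\mathcal C$ be a nonempty class of labellings $y:\mathcal X\to\{-1,+1\}$. We identify the example $(x,y(x))$ with the vector $z=y(x)\phi(x)$. For a finite set $S$ of examples let

$$\mathcal V(S)=\{w:\langle w,z\rangle>0\text{ for all }z\in S\}.$$

This is a cone, so the fraction of the unit sphere it occupies equals its Gaussian measure. That value is the same in every finite-dimensional subspace containing $S$.

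**Definition 1.** The *effective VC dimension* of $S$ is $\Lambda(S)=-\ln\mathcal N(\mathcal V(S))\in[0,\infty]$. The *growth function* $\Lambda_{\mathcal C}(\ell)$ is the supremum of $\Lambda(S)$ over all sets of at most $\ell$ examples labelled by one member of $\mathcal C$.

By [10, Corollary 1], with probability at least $1-\epsilon$ over $\ell$ independent examples the error of the Bayesian classifier is at most

$$\frac2\ell\left(\Lambda(S)+\ln\frac1\epsilon+2\ln\ell+1\right).\tag{1}$$

We regard $\epsilon$ as fixed. The bounds in [10] for Support Vector Machines and Bayes Point Machines use subsets of version space, so lower bounds on (1) apply to them too.

We need four standard facts.

**(F1)** A log-concave real variable $Y$ with standard deviation $\sigma>0$ puts mass at least $1/e$ on each side of its mean, and its density is at most $1/\sigma$ [17, Lemmas 5.4 and 5.5]. The density bound gives $\mathbf E|Y|\ge\sigma/4$.

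**(F2)** Let $\Psi(\Sigma)=\frac12\sum_j(s_j-1-\ln s_j)$, where the $s_j$ are the eigenvalues of $\Sigma$. If $\Lambda(T)<\infty$, the posterior $\mathcal N(\,\cdot\mid\mathcal V(T))$ and its marginals are log-concave. Its mean $m$ and covariance $\Sigma$ satisfy

$$\tfrac12\|m\|^2+\Psi(\Sigma)\le\Lambda(T).$$

Indeed, the right side is the relative entropy of the posterior with respect to $\mathcal N$, and a Gaussian maximises entropy for a given covariance.

**(F3)** For centred jointly Gaussian variables, $P(|X_i|<t_i\text{ for all }i)\ge\prod_iP(|X_i|<t_i)$ [22].

**(F4)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ or more with probability at most $e^{-t^2/(2L^2)}$ [14].

## 3 Growth of the Effective VC Dimension

The margin analysis in [10] places a ball inside version space. We replace the ball by an ellipsoid, that is, by a Gaussian posterior with arbitrary covariance.

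**Definition 2.** For a finite set $S$ let

$$D(S)=\min\left\{\tfrac12\|m\|^2+\Psi(\Sigma)\;:\;\langle m,z\rangle\ge\|z\|_\Sigma\text{ for all }z\in S\right\},\tag{2}$$

where $m$ lies in the span of $S$ and $\Sigma$ is positive definite on that span. If the constraints cannot be met, $D(S)=\infty$.

This is a convex programme in $(m,\Sigma^{1/2})$. The next two lemmas compare it with the volume.

**Lemma 1.** *For every $u\ge1$ we have $\Lambda(S)\le4uD(S)+2|S|e^{-u}$.*

*Proof.* Let $(m,\Sigma)$ be optimal. Obtain $\Sigma'$ from $\Sigma$ by replacing every eigenvalue above $1/2$ by $1$. Then $\Sigma'\preceq I$ and $\Sigma'\preceq2\Sigma$. Since $-\ln s\le4(s-1-\ln s)$ for $s\le1/2$, we also have $-\frac12\ln\det\Sigma'\le4\Psi(\Sigma)$.

Let $K=\{w:|\langle w,z\rangle|<\sqrt{2u}\,\|z\|_{\Sigma'}\text{ for all }z\in S\}$. Then $2\sqrt u\,m+K\subseteq\mathcal V(S)$. As $K$ is symmetric,

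$$\mathcal N(2\sqrt u\,m+K)\ge e^{-2u\|m\|^2}\mathcal N(K).$$

Because $\Sigma'\preceq I$, the density of $\mathcal N$ is at least $(\det\Sigma')^{1/2}$ times that of the centred Gaussian with covariance $\Sigma'$. By (F3) the latter gives $K$ mass at least $(1-e^{-u})^{|S|}$. Hence

$$\Lambda(S)\le2u\|m\|^2+4\Psi(\Sigma)+2|S|e^{-u}.\qquad\square$$

Put $\kappa_0=\ln\frac e{e-1}=0.458\ldots$, and for $0<\kappa<\kappa_0$ put $\theta_\kappa=e^{-\kappa}-1+1/e\in(0,1)$. The next argument follows the centre of gravity method [15]. The use of (F1) for version spaces goes back to the analysis of the Bayes point in [8]; see also [5].

**Lemma 2.** *Let $0<\kappa<\kappa_0$. If $\Lambda(T)\le\kappa d$ for all $T\subseteq S$ with $|T|\le d$, then $D(S)\le\kappa d/\theta_\kappa^2$.*

*Proof.* Start with $T=\emptyset$. As long as adding some $z\in S$ increases $\Lambda(T)$ by more than $\kappa$, add it. By assumption this stops after fewer than $d$ steps, with $\Lambda(T)\le\kappa d$.

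Draw $w$ from the posterior given $T$, in the span of $S$, and let $m$ and $\Sigma$ be its mean and covariance. For every $z\in S$ the variable $Y=\langle w,z\rangle$ satisfies

$$P(Y\le0)\le1-e^{-\kappa}=1/e-\theta_\kappa.$$

By (F1), $P(0<Y\le\mathbf EY)\ge\theta_\kappa$, and the density bound gives $\langle m,z\rangle\ge\theta_\kappa\|z\|_\Sigma$. Thus $(m/\theta_\kappa,\Sigma)$ is feasible in (2), and (F2) bounds its value. □

**Theorem 1.** *Let $0<\kappa<\kappa_0$. For any kernel and any class, if $\Lambda_{\mathcal C}(d)\le\kappa d$ for one integer $d\ge1$, then for all $\ell\ge d$*

$$\Lambda_{\mathcal C}(\ell)\le\left(\frac{4\kappa}{\theta_\kappa^2}+1\right)d\,\ln\frac{e\ell}d.$$

*Proof.* Combine Lemma 2 with Lemma 1 for $u=\ln(e\ell/d)$. □

The theorem has the form of Sauer's lemma [20]. It can also be read as a quantitative Helly theorem [3] for solid angles in which the dimension does not appear. Three examples show its limits.

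**The order of growth is attained.** If $S$ has margin $\gamma$, taking $\Sigma=I$ gives $D(S)\le1/(2\gamma^2)$. Lemma 1 with $u=2$ then verifies the hypothesis for $\kappa=0.45$ and $d=\lceil24/\gamma^2\rceil$. Now let $z_i=\gamma e_0+\sqrt{1-\gamma^2}\,e_i$ for orthonormal $e_0,\dots,e_\ell$, with $\gamma^2\le1/2$ and $\ell\ge d$. Splitting according to whether $\gamma w_0>s\sqrt{1-\gamma^2}$ gives

$$\mathcal N(\mathcal V(S))\le e^{-s^2/(4\gamma^2)}+\Phi(s)^\ell,$$

where $\Phi$ is the normal distribution function. Take $s^2=\ln(\gamma^2\ell)$ and use $1-\Phi(s)\ge s^2e^{-s^2}/C$. This gives $\Lambda(S)\ge d\ln(e\ell/d)/C$.

**The threshold cannot exceed $\ln2$.** Orthonormal examples have $\Lambda(S)=|S|\ln2$.

**General priors have no such gap.** Let the prior label the points $i=1,2,\dots$ independently, with probability $\exp(-i^{-1/2})$ for $+1$. For the target that is $+1$ everywhere, the growth function has order $\sqrt\ell$.

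## 4 Random Training Sets

Bound (1) concerns random training sets, and a small version space need not survive random sampling. It may be a narrow simplex which opens up as soon as one wall is missing. To see all of $d$ given examples takes about $d\ln d$ draws, so this direct argument only shows that (1) is at least of order $1/\ln\ell$. To remove the logarithm we give each example a sampling rate that reflects how much depends on it.

We need two lemmas. For vectors $v_1,\dots,v_q$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with rows $v_i$, continued by zeros. Fix $0<\alpha\le1/2$.

**Lemma 3.** *Let $S=\{z_1,\dots,z_q\}$ satisfy $\Lambda(S)=\beta q$ with $0.45\le\beta<\infty$, and suppose that*

$$\Lambda(T)\le(|T|/q)^\alpha\,\Lambda(S)\quad\text{for all }T\subseteq S.\tag{3}$$

*Let $v_i=a_iz_i$ with $a_i\ge0$ and $\|\sum_iv_i\|^2\le C_0\Lambda(S)$. Then $\ln\sigma_r\le C_1\beta(q/r)^{1-\alpha}$ for all $r$, where $C_1\ge3$ depends only on $C_0$.*

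**Lemma 4.** *Let $0<\delta<1$ and $B\ge1$, and suppose that $\ln\sigma_r\le B(q/r)^{1-\alpha}$ for all $r$. Then there are rates $\rho_i>0$ with $\sum_i\rho_i\le C_{\alpha,\delta}Bq$ and the following property. If $U$ contains each index $i$ independently with probability $e^{-\rho_i}$, then*

$$\mathbf E\,\sup_{w\ne0}\ \frac{\sum_{i\in U}|\langle v_i,w\rangle|}{\sum_{i=1}^q|\langle v_i,w\rangle|+\sqrt q\,\|w\|}\le\delta.$$

With these we can prove the main lower bound.

**Theorem 2.** *For every $0<\alpha\le1/2$ there is a constant $c_\alpha>0$ such that the following holds for any kernel and any class. If $\Lambda_{\mathcal C}(d)>0.45\,d$, then there are a sample size $\ell\ge d^{1-\alpha}$, a target in $\mathcal C$ and a distribution on at most $d$ points such that, with probability at least $1/2$, a set of $\ell$ independent examples has effective VC dimension at least $c_\alpha\ell$.*

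*Proof.* Take $S_0$ with $|S_0|\le d$ and $\Lambda(S_0)>0.45\,d$. If $\Lambda(S_0)=\infty$, use the uniform distribution on $S_0$ and any large $\ell$.

Otherwise choose a nonempty $S=\{z_1,\dots,z_q\}\subseteq S_0$ that maximises $\Lambda(S)/|S|^\alpha$. Then (3) holds, and $\Lambda(S)\ge0.45\,d^{1-\alpha}q^\alpha$. In particular

$$\Lambda(S)\ge0.45\,q\qquad\text{and}\qquad\Lambda(S)\ge0.45\,d^{1-\alpha}.$$

Write $D=D(S)$. Apply Lemma 1 with $u=2$, and Lemma 2 with $\kappa=0.45$ and $\lceil\Lambda(S)/\kappa\rceil$ in place of $d$. They give

$$q/49\le\Lambda(S)/22\le D\le C\Lambda(S).\tag{4}$$

*The multipliers.* Since $\mathcal V(S)$ is nonempty, programme (2) is strictly feasible and has Lagrange multipliers $a_i\ge0$. Put $v_i=a_iz_i$ and $\bar v=\sum_iv_i$. The Lagrangian

$$\tfrac12\|m\|^2-\langle m,\bar v\rangle+\Psi(\Sigma)+\sum_i\|v_i\|_\Sigma$$

has minimum $D$, attained at the solution of (2). That solution therefore has $m=\bar v$, so $\|\bar v\|^2\le2D$. Evaluating the Lagrangian at $m=0$ gives

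$$\Psi(\Sigma)+\sum_i\|v_i\|_\Sigma\ge D\quad\text{for every positive definite }\Sigma.\tag{5}$$

*The distribution.* By (4), Lemma 3 applies with an absolute constant $C_0$. Lemma 4 with $\delta=1/6400$ then gives rates with $R=\sum_i\rho_i\le C_2\Lambda(S)$, where $C_2\ge1$ depends only on $\alpha$. Give $z_i$ probability $\rho_i/R$.

First draw a Poisson number of examples, with mean $R$. The set $U$ of indices that are never drawn has the law in Lemma 4. By Markov's inequality, with probability at least $3/4$,

$$\sum_{i\in U}|\langle v_i,w\rangle|\le4\delta\Big(\sum_i|\langle v_i,w\rangle|+\sqrt q\,\|w\|\Big)\quad\text{for all }w.\tag{6}$$

*The volume.* Assume (6), and let $T$ be the set of examples drawn. For $w\in\mathcal V(T)$, only indices in $U$ can have $\langle v_i,w\rangle<0$. Therefore

$$\sum_i|\langle v_i,w\rangle|\le\langle\bar v,w\rangle+2\sum_{i\in U}|\langle v_i,w\rangle|.$$

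Inserting (6) and using $8\delta\le1/2$ yields

$$\sum_i|\langle v_i,w\rangle|\le2\langle\bar v,w\rangle+16\delta\sqrt q\,\|w\|.\tag{7}$$

Average (7) over the posterior given $T$ in the span of $S$, and let $m$ and $\Sigma$ be its mean and covariance. Conditioning on a cone does not change the law of $\|w\|$, so $\mathbf E\|w\|\le\sqrt q$. By (F2), $\|m\|^2\le2\Lambda(T)$. Hence (F1) gives

$$\sum_i\|v_i\|_\Sigma\le4\sum_i\mathbf E|\langle v_i,w\rangle|\le16\sqrt{D\Lambda(T)}+64\delta q.$$

The last term is at most $D/2$ by (4). Combining this with (5) and $\Psi(\Sigma)\le\Lambda(T)$, we obtain

$$D/2\le\Lambda(T)+16\sqrt{D\Lambda(T)}.$$

Thus $\Lambda(T)\ge D/1100\ge\Lambda(S)/24200$.

Finally put $\ell=\lceil4C_2\Lambda(S)\rceil$, so that $d^{1-\alpha}\le\ell\le8C_2\Lambda(S)$. Realise the Poisson sample as an initial segment of an infinite sequence of independent draws. Its length exceeds $\ell$ with probability at most $1/4$. So with probability at least $1/2$, inequality (6) holds and the first $\ell$ draws contain $T$. As $\Lambda$ is monotone, the theorem follows. □

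**Corollary 1.** *For any kernel and any class, exactly one of the following holds.*

1. *We have $\Lambda_{\mathcal C}(\ell)=O(\ln\ell)$, so (1) is $O(\ln\ell/\ell)$ uniformly over all training sets labelled by members of $\mathcal C$.*
2. *We have $\Lambda_{\mathcal C}(\ell)\ge\kappa_0\ell$ for every $\ell$. Moreover, for infinitely many $\ell$ there are a target and a distribution for which (1) exceeds the absolute constant $2c_{1/2}$ with probability at least $1/2$.*

*Proof.* If $\Lambda_{\mathcal C}(d)<\kappa_0d$ for some $d$, apply Theorem 1. Otherwise Theorem 2 applies to every $d$. □

## 5 Bounds for the Best Kernel

From now on $\mathcal X$ has $N$ points. Let $\operatorname{dc}(\mathcal C)$ be the least $r$ for which some map $\mathcal X\to\mathbb R^r$ makes every labelling in $\mathcal C$ strictly separable by a hyperplane through the origin. This is the *dimension complexity*, or sign rank, of the class.

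We use Gordon's inequality [9]. Let $G$ be a standard Gaussian matrix with $r$ rows, let $g$ be a standard Gaussian vector, and let $\Omega$ be a closed subset of the unit sphere. Then

$$\mathbf E\min_{u\in\Omega}\|Gu\|\ge\frac r{\sqrt{r+1}}-\mathbf E\max_{u\in\Omega}\langle g,u\rangle.\tag{8}$$

**Theorem 3.** *Suppose that $L=\Lambda_{\mathcal C}(N)$ is finite for some kernel. Then $\mathcal X$ can be mapped to the unit sphere of $\mathbb R^r$, with $r\le25L$, so that every labelling in $\mathcal C$ has margin at least $e^{-L}/\sqrt{2rN^3}$.*

*Proof.* We have $L\ge\ln2$. For $y\in\mathcal C$ let $S_y$ be the whole domain labelled by $y$. The cones $\mathcal V(S_y)$ are disjoint, so $|\mathcal C|\le e^L$.

Let $\Omega_y$ consist of the unit vectors that are nonnegative combinations of $S_y$. For $u\in\Omega_y$ and $w\in\mathcal V(S_y)$ we have $\langle-g,u\rangle\le\langle w-g,u\rangle\le\|w-g\|$. Hence

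$$\mathbf E\max_{u\in\Omega_y}\langle g,u\rangle\le\mathbf E\operatorname{dist}(g,\mathcal V(S_y))\le\sqrt{2L}.$$

The last step follows from (F4), because the distance vanishes with probability at least $e^{-L}$.

Take $r=\lceil22L\rceil+1\le25L$. By (8),

$$\mathbf E\min_{u\in\Omega_y}\|Gu\|\ge\sqrt{22L}-\sqrt{2L}>1+2\sqrt L.$$

The minimum is a 1-Lipschitz function of $G$, so it falls below $1$ with probability less than $e^{-2L}\le e^{-L}/2$. Also $\sum_x\|G\phi(x)\|^2\le2rN$ with probability at least $1/2$. Some $G$ therefore satisfies this last inequality and has $\|Gu\|\ge1$ on every $\Omega_y$.

Let $p$ be any point of the convex hull of $S_y$. Some $z\in S_y$ has coefficient at least $1/N$ in $p$, so $0<\langle w,z\rangle\le N\langle w,p\rangle$ on $\mathcal V(S_y)$. Project $w$ onto a plane containing $z$ and $p$. The direction of the projection is uniform, so this event has probability at most $N\|p\|$. It follows that $\|Gp\|\ge\|p\|\ge e^{-L}/N$.

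Thus the convex hull of $GS_y$ has distance at least $e^{-L}/N$ from the origin. The map $x\mapsto G\phi(x)/\|G\phi(x)\|$ has the stated margin. □

The linear dependence on $L$ is necessary. For the class of all labellings, the identity kernel has $L=N\ln2$, while $\operatorname{dc}(\mathcal C)=N$.

### 5.1 Application to Specific Classes

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Let $d=\lfloor c\operatorname{dc}(\mathcal C)/\ln(eN)\rfloor$, and suppose $d\ge1$. Then for every kernel on $\mathcal X$:*

1. *For each $\ell\le d$, some training set of size $\ell$ labelled by a member of $\mathcal C$ makes (1) larger than $0.9$.*
2. *For each $0<\alpha\le1/2$, there are a sample size $\ell\ge d^{1-\alpha}$, a target in $\mathcal C$ and a distribution for which (1) exceeds $2c_\alpha$ with probability at least $1/2$.*

*Proof.* If $\Lambda_{\mathcal C}(\ell)\le0.45\,\ell$, then Theorems 1 and 3 give $\operatorname{dc}(\mathcal C)\le C\ell\ln(eN)$. For small $c$ this is impossible when $\ell\le d$, which proves the first claim. Theorem 2 gives the second. □

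Parities of $n$ bits have dimension complexity at least $2^{n/2}$ [7], so $d$ is at least of order $2^{n/2}/n$. By contrast, the uniform prior on the class has effective VC dimension at most $n\ln2$ on every training set.

There are classes of VC dimension two with dimension complexity $N^{1/2-o(1)}$ [1]. For these, every kernel has a worst-case effective VC dimension that grows linearly up to $\ell=N^{1/2-o(1)}$.

There is also a class on $n$ bits that random features approximate to error $\tau$ in dimension $O(n^4/\tau)$, but whose dimension complexity is $2^{\Omega(n^{1/4})}$ [11]. It can be learned from polynomially many examples with a randomised embedding, yet (1) cannot certify this for any fixed kernel.

### 5.2 Application to the Linear Bound

Say that a kernel *certifies error $\tau$ from $d$ examples onwards* if, for every $\ell\ge d$, every target and every distribution, (1) is at most $\tau$ with probability greater than $1/2$. Up to polynomial factors, the finite-dimensional case treated in [10, Corollary 2] accounts for all such guarantees.

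**Corollary 3.** *Let $\mathcal C_n$ be classes on domains whose logarithmic size is polynomial in $n$. The following are equivalent.*

1. *There are kernels that certify every error $\tau$ from $\operatorname{poly}(n,1/\tau)$ examples onwards.*
2. *There are maps to the unit sphere of $\mathbb R^r$ under which all labellings have margin at least $\gamma$, where both $r$ and $\ln(1/\gamma)$ are polynomial in $n$.*

*Proof.* Under the second condition, every version space contains an open spherical cap of Euclidean radius $\gamma$. At most $(3/\gamma)^r$ such caps cover the sphere, so $\Lambda(S)\le r\ln(3/\gamma)$.

Conversely, suppose that error $2c_{1/2}$ is certified from $d$ examples onwards. Theorem 2 forces $\Lambda_{\mathcal C}(d^2)\le0.45\,d^2$. Theorem 1 gives $\Lambda_{\mathcal C}(N)\le Cd^2\ln(eN)$, and Theorem 3 supplies the map. □

## 6 Discussion and Conclusion

For kernel priors, the worst-case effective VC dimension behaves like the logarithm of the classical growth function: it is either at most logarithmic or at least linear. On a finite domain, a distribution-free volume guarantee implies an exact linear representation, whose dimension is polynomial in the sample size and in the logarithm of the domain size. This limits what can be gained by adjusting the prior within an RKHS.

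These results concern the value of the bound, and not the true error of Bayesian classifiers, which can be much smaller. They also allow the distribution to depend on the kernel and on $\ell$, so they do not exclude intermediate rates for one fixed distribution.

Two quantitative questions remain. The best threshold in Theorem 1 lies between $\ln\frac e{e-1}$ and $\ln2$, and we have not determined it. Theorem 2 produces some large sample size, with a small constant $c_\alpha$. We do not know whether its conclusion holds at $\ell=d$.

## A Proofs

### A.1 Singular Values and Small Subsets

*Proof of Lemma 3.* In this proof $C$ may depend on $C_0$. Put $\bar v=\sum_iv_i$ and $\tau_r=\max(1,\sigma_r)$. We show that

$$\ln(\tau_r/\tau_{2r})\le C\beta(q/r)^{1-\alpha}\qquad(1\le r\le q).\tag{9}$$

Summing (9) over $r,2r,4r,\dots$ proves the lemma. We may assume $\sigma_r>1$. The idea is that a large ratio would give a small subset with too small a version space.

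The principal $r\times r$ minors of the Gram matrix of the $v_i$ sum to at least $\sigma_r^{2r}$. So some set $I$ of $r$ indices has Gram determinant

$$\Delta\ge\sigma_r^{2r}\Big/\binom qr\ge\left(\frac{r\sigma_r^2}{eq}\right)^r.$$

Let $P$ be the projection onto the first $2r-1$ right singular vectors, or onto all of them if there are fewer. Consider the polytope of all $b\in\mathbb R^q$ with

$$b_i=1\ \ (i\in I),\qquad0\le b_i\le q/r\ \ (i\notin I),\qquad\sum_ib_i=q,\qquad P\sum_ib_iv_i=P\bar v.$$

It contains the all-ones vector. Let $b$ be a vertex. Outside $I$, at most $2r$ coordinates lie strictly between their bounds, and at most $r$ equal $q/r$. Hence $T=\{z_i:b_i>0\}$ has at most $4r$ elements. Since $\|b\|^2\le q^2/r$, the vector $u=\sum_ib_iv_i$ satisfies

$$\|u\|\le\|\bar v\|+\sigma_{2r}\|b\|\le C\sqrt{\beta q}+\tau_{2r}\,q/\sqrt r.$$

On $\mathcal V(T)$ the $r$ variables $\langle w,v_i\rangle$, $i\in I$, are positive, and their sum is at most $\langle w,u\rangle$. Under $\mathcal N$ their joint density is at most $\Delta^{-1/2}$. Splitting according to whether $\langle w,u\rangle>s\|u\|$ gives

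$$e^{-\Lambda(T)}\le e^{-s^2/2}+\frac{(s\|u\|)^r}{r!\,\sqrt\Delta}.$$

Choose $s^2=2\Lambda(S)+2\le C\beta q$. The first term on the right is then at most half the left side. Take $r$-th roots and use $r!\ge(r/e)^r$ to obtain

$$\sigma_r\le C\,e^{\Lambda(T)/r}\,\frac{s\|u\|}r\sqrt{\frac qr}\le C\beta\,(q/r)^2\,e^{\Lambda(T)/r}\,\tau_{2r}.$$

By (3), $\Lambda(T)/r\le2\beta(q/r)^{1-\alpha}$. Since $\beta\ge0.45$ and $1-\alpha\ge1/2$, taking logarithms gives (9). □

### A.2 The Weight of the Missing Examples

The rates below are a multiscale version of the Lewis weights used to sample subspaces of $\ell_1$ [23, 6]. Those sampling theorems carry a logarithmic factor, which we avoid by using the term $\sqrt q\,\|w\|$ and the bound on the singular values. The repeated truncation resembles the algorithm of [18].

*Proof of Lemma 4.* Let $M$ be the matrix with rows $v_i$, and let

$$W=\{w:\|Mw\|_1+\sqrt q\,\|w\|\le1\}.$$

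We may assume $M\ne0$. Put $J=\lfloor\log_2q\rfloor$. For $0\le j\le J+1$, let $E_j$ be spanned by the right singular vectors that have index at most $q/2^j$ and nonzero singular value. Thus $M$ vanishes on $E_0^\perp$, and $E_{J+1}=\{0\}$. By assumption, the norm of $M$ on $E_{j+1}^\perp$ is at most

$$H_j=\exp\big(B\,2^{(j+1)(1-\alpha)}\big).$$

For $0\le j\le J$ define

$$\eta_j=\frac\delta{32(j+1)^2},\qquad K_j=\frac4{\eta_j^2}\ln\frac{2H_j}{\eta_j}.$$

Choose $\rho_*\ge1$, depending only on $\delta$, such that $e^{-\rho_*}\le\delta/2$ and $2(1-\Phi(\sqrt\rho))\ge e^{-\rho}$ for all $\rho\ge\rho_*$.

*Choice of the rates.* Let the columns of $M_j$ be an orthonormal basis of $ME_j$. Minimise

$$F(\rho)=\sum_i(\rho_i-\rho_*\ln\rho_i)+\sum_{j=0}^JK_j\ln\det\big(M_j^T\operatorname{diag}(\rho)^{-1}M_j\big)$$

over $\rho\in(0,\infty)^q$. The $j$-th determinant is at least $(\max_i\rho_i)^{-\dim E_j}$. So $F$ tends to infinity when any coordinate tends to $0$ or $\infty$, and a minimiser exists.

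At a minimiser put $A=\operatorname{diag}(\rho)^{-1/2}M$, and let $\Pi_j$ be the orthogonal projection of $\mathbb R^q$ onto $AE_j$. The derivative of the $j$-th log-determinant with respect to $\rho_i$ is $-(\Pi_j)_{ii}/\rho_i$. Stationarity therefore reads

$$\rho_i=\rho_*+\sum_{j=0}^JK_j(\Pi_j)_{ii}.\tag{10}$$

Summing over $i$ gives

$$\sum_i\rho_i\le\rho_*q+q\sum_j2^{-j}K_j\le C_{\alpha,\delta}Bq,$$

because $\sum_j(j+1)^42^{-\alpha j}$ converges.

*A Gaussian estimate.* Let $g$ be standard Gaussian in $\mathbb R^q$. We claim that

$$\mathbf E\sup_{w\in W}|\langle g,Aw\rangle|\le\delta/8.\tag{11}$$

Put $g^{(0)}=g$. For $0\le j\le J$, obtain $t^{(j)}$ from $\Pi_jg^{(j)}$ by clipping its $i$-th coordinate to the interval $[-\eta_j\sqrt{\rho_i},\,\eta_j\sqrt{\rho_i}]$, and set

$$g^{(j+1)}=\Pi_jg^{(j)}-t^{(j)}.$$

Since $\Pi_{J+1}=0$, these definitions telescope to

$$g=\sum_{j=0}^Jt^{(j)}+\sum_{j=0}^{J+1}(I-\Pi_j)g^{(j)}.$$

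We have $|\langle t^{(j)},Aw\rangle|\le\eta_j\|Mw\|_1$ and $(I-\Pi_0)A=0$. The map $(I-\Pi_{j+1})A$ vanishes on $E_{j+1}$, and all $\rho_i\ge1$, so its norm is at most $H_j$. Consequently

$$\sup_{w\in W}|\langle g,Aw\rangle|\le\sum_{j=0}^J\left(\eta_j+\frac{H_j\|g^{(j+1)}\|}{\sqrt q}\right).\tag{12}$$

Each $g^{(j)}$ arises from $g$ by orthogonal projections and coordinatewise soft thresholding. It is thus an odd, 1-Lipschitz function of $g$. Hence $(\Pi_jg^{(j)})_i$ has mean zero, and its squared Lipschitz constant is at most $(\Pi_j)_{ii}$. By (10) this is at most $\min(1,\rho_i/K_j)$. Now (F4) gives, for $s>0$,

$$P\big(|g^{(j+1)}_i|>s\big)=P\big(|(\Pi_jg^{(j)})_i|>\eta_j\sqrt{\rho_i}+s\big)\le2e^{-\eta_j^2K_j/2}\,e^{-s^2/2}.$$

Integrating yields $\mathbf E\|g^{(j+1)}\|^2\le4q\,e^{-\eta_j^2K_j/2}=q\,\eta_j^2/H_j^2$. The expectation of (12) is therefore at most $2\sum_j\eta_j\le\delta/8$, which proves (11).

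*Passing to the set $U$.* Let $\xi_i$ be the indicator of $i\in U$, and let $\zeta_i$ be independent random signs. Since $\mathbf E\xi_i\le\delta/2$, symmetrisation gives

$$\mathbf E\sup_{w\in W}\sum_i\xi_i|\langle v_i,w\rangle|\le\frac\delta2+2\,\mathbf E\sup_{w\in W}\Big|\sum_i\zeta_i\xi_i|\langle v_i,w\rangle|\Big|.\tag{13}$$

By the choice of $\rho_*$ we can couple $\xi_i$ with $|g_i|$, independently for each $i$, so that $\xi_i\le|g_i|/\sqrt{\rho_i}$.

The contraction inequality [14, Theorem 4.12] states that

$$\mathbf E\sup_t\Big|\sum_i\zeta_i\varphi_i(t_i)\Big|\le2\,\mathbf E\sup_t\Big|\sum_i\zeta_it_i\Big|$$

when $t$ ranges over a bounded set and the $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$. Apply it conditionally on the $\xi_i$ and $|g_i|$, with $t_i=|g_i|(Aw)_i$ and $\varphi_i(t)=\xi_i\sqrt{\rho_i}\,|t|/|g_i|$. The variables $\zeta_i|g_i|$ are independent standard Gaussians. By (11), the right side of (13) is at most $\delta/2+4\cdot\delta/8=\delta$. □
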